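# Infinite rank of the Replica Fourier kernels in the glassy phase of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a Replica Fourier Transform, the longitudinal-anomalous Dyson equation of a spin glass reduces to a differential equation when its kernel $K_k^{r;s}$ is a function of $\min(r,s)$, as in the truncated model. Such a kernel has rank at most one off the diagonal. We prove that this rank is infinite for the untruncated Sherrington–Kirkpatrick model, for every pseudo-momentum $k$, at every positive temperature and field where replica symmetry is broken. The same holds for the kernel of the bare propagator at every non-zero momentum. For each $R\ge2$ we also construct a mixed Ising model whose exact solution has $R$ steps and whose kernels have the largest off-diagonal rank possible in zero field. The obstruction concerns exact solutions only: at fixed temperature, rank $O(\log^{3/2}(1/\varepsilon))$ gives accuracy $\varepsilon$, whatever $R$ is.

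**Résumé.** Dans la phase où la symétrie des répliques est brisée, à température non nulle, les noyaux longitudinaux-anormaux du modèle de Sherrington–Kirkpatrick non tronqué sont de rang infini hors de la diagonale. Il en va de même de ceux du propagateur nu, à impulsion non nulle. Pour un nombre fini de brisures, nous construisons des modèles en champ nul où ce rang est maximal.

---

De Dominicis, Carlucci and Temesvári [1] showed that the Replica Fourier Transform (RFT) on a tree block-diagonalizes an ultrametric four-replica matrix. With $R$ steps of replica symmetry breaking, the Replicon sector becomes diagonal. The Longitudinal-Anomalous (LA) sector splits into blocks of size $R+1$, described by kernels $K_k^{r;s}$. One step of their inversion scheme is not explicit, namely the solution of Dyson's equation inside each block. They point out that it can be done analytically if

$$K_k^{r;s}=K_k(\min(r,s)),$$

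which holds at zero loop for the truncated Lagrangian. The solution is then built from two solutions of a second order differential equation [2,3].

We ask how far this can be extended. The *rank* of a kernel on a rectangle is the least $d$ for which it can be written there as $\sum_{i\le d}f_i(r)g_i(s)$. Its *rank across the cut $a$* is its rank on $\{r\le a\}\times\{s>a\}$. A function of $\min(r,s)$ has rank at most one across every cut. The Green function of a regular linear ordinary differential equation, of any order, has finite rank across every cut. So the question is whether the rank stays finite when the truncation is removed.

For Ising spins it does not.

* (i) Suppose the support of the Parisi measure is an interval not reduced to a point. This holds throughout the glassy phase of the Sherrington–Kirkpatrick (SK) model at positive temperature. Then every LA kernel has infinite rank across every interior cut (sections 2 and 3).
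* (ii) Under the same hypothesis the propagator kernels also have infinite rank, at every non-zero momentum (section 4).
* (iii) For finite $R$ and zero field, the largest possible rank is attained at the exact solution of a suitable mixed model (section 5).
* (iv) At accuracy $\varepsilon$ and fixed temperature, the rank is at most of order $\log^{3/2}(1/\varepsilon)$ (section 6).

The Parisi function is not known explicitly, so (i) cannot be read off a formula. The proof uses the Taylor coefficients of the kernel at the breakpoint. They are averages of polynomials in the local magnetization, and a sign property prevents the leading coefficients of these polynomials from vanishing. The polynomials therefore form a complete system, which lets us test the kernel on very large local fields.

The closest earlier work is that of Crisanti and De Dominicis [4]. They expressed the untruncated Hessian through chains of partial differential equations and analysed it at low temperature. Section 1 transcribes those averages, which go back to Mézard and Virasoro [5], into the diffusion language of Auffinger and Chen [6,7]. For spherical models the Hessian can be computed analytically [8]. We know of no earlier lower bound on the rank for Ising spins. We use recent theorems of Lopatto [9,10] on the SK support, and of Aronow and Lopatto [11] on finite $R$.

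## 1. The Ising kernel as an RFT

Consider a mixed Ising model with polynomial covariance $\xi(q)=\sum_{j\ge2}c_jq^j$, $c_j\ge0$, in a field $h$. The inverse temperature is absorbed in $\xi$ and $h$, so the SK model has $\xi=\beta^2q^2/2$. Put $Q_{\alpha\beta}=\xi'(q_{\alpha\beta})$. The untruncated mass matrix is

$$M^{\alpha\beta;\gamma\delta}=\Big(\kappa+\frac1{\xi''(q_{\alpha\beta})}\Big)\delta^{\rm Kr}_{\alpha\beta;\gamma\delta}-\langle\sigma_\alpha\sigma_\beta\sigma_\gamma\sigma_\delta\rangle+\langle\sigma_\alpha\sigma_\beta\rangle\langle\sigma_\gamma\sigma_\delta\rangle . \tag{1}$$

Here $\kappa$ is the kinetic term, positive at non-zero momentum. Averages are taken at $n\to0$ with the weight $\exp(\sum_{\alpha<\beta}Q_{\alpha\beta}\sigma_\alpha\sigma_\beta+h\sum_\alpha\sigma_\alpha)$. The first term of (1) enters the Replicon component only.

The box sizes are $0=p_0<p_1<\dots<p_{R+1}=1$, and $Q_{\alpha\beta}=Q_r$ when $\alpha\cap\beta=r$, with $0\le Q_0<\dots<Q_R$. For direct overlaps $r,s$ and cross-overlap $t$, the kernel of [1] is

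$$K_k^{r;s}=\sum_{t=k}^{R+1}p_t^{(r,s)}\big(M_t^{r;s}-M_{t-1}^{r;s}\big),\qquad p_t^{(r,s)}=p_t\,(1+\mathbf 1_{t>r})(1+\mathbf 1_{t>s}). \tag{2}$$

### 1.1 The local field

Let $\mu$ be a probability measure on $[0,T]$, and put $x(t)=\mu[0,t]$. For $R$ steps we take $\mu=\sum_r(p_{r+1}-p_r)\delta_{Q_r}$ and $T=Q_R$. The letter $T$ never denotes a temperature. Define $\Phi$ and the local field $X$ by

$$\partial_t\Phi+\tfrac12\big(\partial_y^2\Phi+x(t)(\partial_y\Phi)^2\big)=0,\qquad \Phi(T,y)=\log\cosh y,$$

$$dX_t=x(t)\,m(t,X_t)\,dt+dW_t,\qquad X_0=h,$$

where $m=\partial_y\Phi$ and $W$ is a Brownian motion. Put $\chi=\partial_y^2\Phi$. We write $m_t=m(t,X_t)$ and $\chi_t=\chi(t,X_t)$, and $E_t$ for the expectation given the past at time $t$. We also set

$$D=\partial_t+\tfrac12\partial_y^2+xm\,\partial_y,\qquad J_{t,u}=\exp\int_t^ux(v)\chi_v\,dv .$$

Thus $J_{t,u}=\partial X_u/\partial X_t$. The following facts are standard [6,7,12,13].

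* (a) $\Phi$ is even in $y$. Its $y$-derivatives of positive order are bounded and continuous, and Itô's formula applies to them and to $\Phi$. They converge uniformly when $\mu$ converges weakly. Moreover $0<\chi\le1-m^2$.
* (b) $Dm=0$ and $D\chi=-x\chi^2$. Hence $dm_t=\chi_t\,dW_t$, and for $t\le u$
$$\chi_t=E_t\Big[\chi_u+\int_t^ux(v)\chi_v^2\,dv\Big]=E_t[J_{t,u}\chi_u]. \tag{3}$$
* (c) Let $\mu$ be the image under $\xi'$ of the Parisi measure, $T$ its largest support point (the breakpoint), and $q(t)=(\xi')^{-1}(t)$. On the support of $\mu$ one has $E\,m_t^2=q(t)$ and $\xi''(q(t))\,E\chi_t^2\le1$ [13, Proposition 1.1].

### 1.2 The kernel

Spin averages are computed by a branching rule [4,5]. Two replicas share the field $X$ up to the time $Q_{\alpha\beta}$ and evolve independently afterwards. Each spin is finally drawn with mean $\tanh X_T$.

We now label overlaps by the corresponding times. Define the martingale $Z^r$ by $Z_t^r=E_t[m_r^2]$ for $t\le r$, and $Z_t^r=m_rm_t$ for $t\ge r$. For $r\le s$, the four-spin average is

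$$E\big[E_t(m_r^2)E_t(m_s^2)\big],\qquad E\big[m_rm_tE_t(m_s^2)\big],\qquad E\big[m_rm_sm_t^2\big]$$

in the three cases $t\le r$, $r<t\le s$ and $s<t$. In each case it equals $E[Z_t^rZ_t^s]$. When the two pairs have a replica in common it equals $E[m_rm_s]$.

Introduce

$$A_t^r=E_t[J_{t,r}\,m_r\chi_r]\quad(t\le r),\qquad A_t^r=m_r\chi_t\quad(t\ge r).$$

Then $dZ^r=2A^r\,dW$ before the time $r$, and $dZ^r=A^r\,dW$ after it. The factors $1,2,4$ in (2) compensate this change exactly. By the Itô isometry, the kernel (2) equals $-4B_{Q_{k-1}}(Q_r,Q_s)$, where $Q_{-1}=Q_0$ and

$$B_k(r,s)=E[m_rm_s\chi_T]+\int_k^Tx(t)\,E[A_t^rA_t^s]\,dt. \tag{4}$$

Note that:

* (i) Formula (4) makes sense for every $\mu$. It is continuous in $(k,r,s)$ by dominated convergence, since $|A_t^r|\le\chi_t\le1$.
* (ii) By (a) and Gronwall's lemma, $B$ converges uniformly when $\mu$ converges weakly. By (3), it is unchanged if $T$ is increased with $x=1$ on the added interval. Hence $K_k=-4B_k$ is the kernel in the Parisi limit, with $k,r,s$ in the support of $\mu$. The smallest $k$ gives the longitudinal block.
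* (iii) For a quadratic terminal condition, that is for Gaussian spins, $\chi_t$ is not random and $A_t^r=m_{t\wedge r}\chi_t$. Then (4) is a function of $\min(r,s)$. The obstruction found below therefore comes from the spins and not from the tree.

We shall need two other forms of (4). If $r,s\le k$, then (3) gives

$$B_k(r,s)=E[m_rm_s\chi_k]. \tag{5}$$

Now let $s\ge r\vee k$. The first term of (4), together with the times $t>s$, contributes $E[m_rm_s\chi_s]$. The times between $r\vee k$ and $s$ contribute $E[m_r(J_{r\vee k,s}-1)m_s\chi_s]$. Adding the remaining times, we obtain

$$B_k(r,s)=E\Big[\frac{V_r}{J_{s,T}}\,m_s\chi_s\Big],\qquad V_r=m_rJ_{r\vee k,T}+\int_k^{r\vee k}x(t)A_t^rJ_{t,T}\,dt. \tag{6}$$

The variable $V_r$ is bounded and does not depend on $s$. The ratio $V_r/J_{s,T}$ is known at time $s$.

## 2. Expansion at the breakpoint

Let $g(t,y)=E[\chi_T\mid X_t=y]$, so that $Dg=0$. Its $y$-derivatives are bounded and continuous, because those of the drift are. Set

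$$\phi_j=(-1)^j\partial_y^jm,\qquad \psi_j=(-1)^{j+1}\partial_y^jg\qquad(j\ge0).$$

Give $\phi_j$ the weight $j+1$ and $\psi_j$ the weight $j+2$. Differentiating $Dm=Dg=0$ $j$ times, we find

$$D\phi_j=x\sum_{i=1}^j\binom ji\phi_i\phi_{j+1-i},\qquad D\psi_j=x\sum_{i=1}^j\binom ji\phi_i\psi_{j+1-i}. \tag{7}$$

For products we have

$$D(f_1f_2)=f_1Df_2+f_2Df_1+(-\partial_yf_1)(-\partial_yf_2),$$

and $-\partial_y$ sends $\phi_j$ to $\phi_{j+1}$ and $\psi_j$ to $\psi_{j+1}$.

Thus $D$ acts on polynomials in the $\phi_j,\psi_j$ as $D_0+x(t)D_1$, with $D_0$ and $D_1$ independent of $t$. *Both operators raise the weight by two, and both preserve non-negativity of the coefficients.* This is the sign property announced above.

We say that $x$ is *smooth at the breakpoint* if, for some $b<T$, its restriction to $[b,T)$ extends to a $C^\infty$ function on $[b,T]$. The next lemma is the bootstrap of [6], carried up to the endpoint.

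**Lemma 1.** *In the situation (c), if the support of $\mu$ contains an interval of positive length ending at $T$, then $x$ is smooth at the breakpoint.*

*Proof.* Take $[b,T]$ inside the support, with $b>0$, so that $q(t)$ is smooth there. For any polynomial $f$ in the $\phi_j$, Itô's formula gives, almost everywhere,

$$\frac d{dt}Ef=E\,D_0f+x\,E\,D_1f. \tag{8}$$

Apply this twice to $E\,m_t^2=q(t)$. The result is

$$x(t)=\frac{E\phi_2^2-q''(t)}{2E\chi_t^3}.$$

The right side is continuous on $[b,T]$ and $x$ is right-continuous, so the equality holds on all of $[b,T)$. If this function is $C^j$ on $[b,T]$, then every $Ef$ is $C^{j+1}$ by (8), and so is the function itself. ∎

**Lemma 2.** *Let $x$ be smooth at the breakpoint, and fix $k\in[0,T]$. For each $l\ge0$ there is an odd polynomial $S_l$, of degree exactly $2l+1$, such that*

$$\lim_{s\uparrow T}\partial_s^lB_k(r,s)=E\big[V_r\,\chi_T\,S_l(m_T)\big]\qquad\text{for all }r<T. \tag{9}$$

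*Proof.* At $t=T$ put $z=\tanh y$, so that $-\partial_y=(z^2-1)\partial_z$. Then $\phi_j$ is a polynomial in $z$ of degree $j+1$, with the parity of $j+1$ and leading coefficient $j!$. Also $\psi_j=\phi_{j+1}$, which is divisible by $1-z^2$. So a monomial of weight $w$ becomes a polynomial of degree $w$, with the parity of $w$ and a positive leading coefficient.

Suppose first that $k<T$. Apply Itô's formula to (6), using $(D+x\chi)\partial_y=\partial_yD$. For $s$ close to $T$ this gives

$$\partial_s^lB_k(r,s)=\tfrac12E\Big[\frac{V_r}{J_{s,T}}\,\big(\partial_yD^l\phi_0^2\big)(s,X_s)\Big].$$

The part of $D^l\phi_0^2$ of weight $2l+2$ is $(D_0+xD_1)^l\phi_0^2$. Its coefficients are non-negative, and it contains the term $D_0^l\phi_0^2=\phi_l^2$. The other terms arise when some $D$ differentiates the coefficient $x(t)$. They have smaller, even, weight. Hence, as $s\uparrow T$, $D^l\phi_0^2$ tends to an even polynomial in $z$ of degree exactly $2l+2$. Applying $\frac12\partial_y$ gives $(1-z^2)S_l(z)$, as required.

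Suppose now that $k=T$. Then $V_r=m_r$, and (5) reads $B_T(r,s)=-E[m_r(\phi_0\psi_0)(s,X_s)]$ for $s\ge r$. In the $l$-th derivative, $\phi_0\psi_0$ is replaced by $D^l(\phi_0\psi_0)$. The top part of this expression has weight $2l+3$, has non-negative coefficients, and contains $\phi_l\psi_l$. Every term has odd weight and contains one factor $\psi_j$. The limit is therefore $1-z^2$ times an odd polynomial of degree exactly $2l+1$. ∎

## 3. The rank in the Parisi limit

### 3.1 Large local fields

The polynomials $S_l$ span all odd polynomials. This will allow us to replace $\chi_TS_l(m_T)$ in (9) by $\sinh\lambda X_T$. We therefore study

$$H_\lambda(r)=\frac{E[J_{k,T}\cosh\lambda X_T]-E[V_r\sinh\lambda X_T]}{E\cosh\lambda X_T}.$$

In this section, $C$ and the constants implied by $\asymp$ depend only on $T$ and $h$.

**Lemma 3.** *For every $\mu$, all $k,r\in[0,T]$ and all $\lambda>0$,*

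$$C^{-1}e^{-2\lambda r}\le H_\lambda(r)\le C\big(e^{-2\lambda r}+\lambda^{-1}e^{-4\lambda k}\big). \tag{10}$$

*Proof.* Put $\eta(y)=\min(1,e^{-2y})$. Then $1-\tanh y\asymp\eta(y)$, and

$$e^{-2|u|}\eta(y)\le\eta(y+u)\le e^{2|u|}\eta(y). \tag{11}$$

The drift of $X$ is bounded by $1$, and $m_t=E_t\tanh X_T$. Hence $1\mp m(t,y)\asymp\eta(\pm y)$. Integrating in $y$ gives $\big|\Phi(t,y)-|y|\big|\le C$. For $t\le r$, formula (3) and the bound $\chi\le2(1\mp m)$ give in the same way

$$0\le\chi_t\mp A_t^r=E_t\big[J_{t,r}(1\mp m_r)\chi_r\big]\le C\,\eta(\pm X_t)^2. \tag{12}$$

By Girsanov's theorem and the equation for $\Phi$, the law of $X$ has a density $\rho$ with respect to Brownian motion started at $h$, where

$$\log\rho=\int_0^Tx(t)\,d\Phi(t,X_t)=\int\big[\Phi(T,X_T)-\Phi(u,X_u)\big]\mu(du).$$

Under the Brownian law, the weight $e^{\lambda X_T}$ produces a constant factor and shifts the path to $h+\lambda t+W_t$. On the shifted path,

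$$\Big|\log\rho-\lambda\int(T-u)\,\mu(du)\Big|\le C+2\max_{t\le T}|W_t|.$$

This maximum has all exponential moments. Using (11), we get for $j=1,2$

$$E\big[\eta(\pm X_t)^j\,e^{\pm\lambda X_T}\big]\asymp e^{-2j\lambda t}\,E\,e^{\pm\lambda X_T}. \tag{13}$$

The lower sign follows from the upper one by changing $h$ to $-h$.

Finally, the numerator of $H_\lambda(r)$ is $\frac12\sum_\pm E[(J_{k,T}\mp V_r)e^{\pm\lambda X_T}]$, and

$$J_{k,T}\mp V_r=(1\mp m_r)J_{r\vee k,T}+\int_k^{r\vee k}x(t)(\chi_t\mp A_t^r)J_{t,T}\,dt .$$

Both terms are non-negative, and $1\le J\le e^T$. By (13), the first contributes $\asymp e^{-2\lambda r}$ to $H_\lambda(r)$. By (12) and (13), the second contributes at most $C\int_k^\infty e^{-4\lambda t}dt$. ∎

### 3.2 The lower bound

**Proposition.** *Let $x$ be smooth at the breakpoint, and let $k\in[0,T]$. Let $I=[r_0,r_1]$, with $0\le r_0<r_1<T$ and $r_0\le2k$. Then $B_k$ has infinite rank on $I\times(b,T)$ for every $b\in[0,T)$.*

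*Proof.* Let $\mathcal E$ be the span of the columns $B_k(\cdot,s)$, $b<s<T$, regarded as functions on $I$, together with the constants. Suppose that $\mathcal E$ is finite-dimensional. It then consists of continuous functions and is closed under pointwise limits.

Derivatives in $s$ are pointwise limits of difference quotients, so $\mathcal E$ contains all the functions (9). It therefore contains $r\mapsto E[V_r\chi_TS(m_T)]$ for every odd polynomial $S$.

By Weierstrass' theorem, the same holds for every odd continuous $S$ on $[-1,1]$. Thus $\mathcal E$ contains $r\mapsto E[V_rf(X_T)]$ for every odd continuous $f$ of compact support. Dominated convergence extends this to $f(y)=\sinh\lambda y$. Hence $H_\lambda\in\mathcal E$.

By (10) and the condition $r_0\le2k$,

$$0<\frac{H_\lambda(r)}{H_\lambda(r_0)}\le C\big(e^{-2\lambda(r-r_0)}+\lambda^{-1}\big).$$

As $\lambda\to\infty$, this element of $\mathcal E$ tends to $1$ at $r_0$ and to $0$ elsewhere on $I$. The limit is discontinuous, which is a contradiction. ∎

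If the support of $\mu$ is $[T_0,T]$, every pseudo-momentum satisfies $T_0\le k\le2k$. Lemma 1 and the Proposition, with $I=[T_0,a]$ and $b=a$, give the main result.

**Theorem 1.** *Suppose that the support of the Parisi measure is an interval not reduced to a point, and let $[T_0,T]$ be its image under $\xi'$. Then for every $k\in[T_0,T]$, the kernel $K_k$ has infinite rank across every cut $a\in(T_0,T)$.*

For the SK model with $h=0$ and $\beta>1$, the support is an interval $[0,q_\beta]$ with $q_\beta>0$ [9]. For $h\ne0$ it is a closed interval [10], which is not a point below the de Almeida–Thouless line [14]. So Theorem 1 covers the whole glassy phase of the SK model at positive temperature.

Note that:

* (i) Let $R$-step measures, carried by a fixed bounded interval, converge weakly to $\mu$. Let the times labelling their blocks converge to $k\in[T_0,T]$. Every support point of $\mu$ is a limit of atoms, so non-zero minors of $B_k$ persist. The ranks of the finite blocks across $a$ therefore tend to infinity.
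* (ii) Any distinct rows $r_i\in(0,T)$ with $r_i\le2k$ are linearly independent on $(b,T)$. Indeed, a relation with coefficients $c_i$ survives the limits taken above, and gives $\sum_ic_iE[V_{r_i}\sinh\lambda X_T]=0$. For $\lambda\ge1$ we have $H_\lambda(r_i)\asymp e^{-2\lambda r_i}$. Letting $\lambda\to\infty$ gives first $\sum_ic_i=0$, and then $c_i=0$ in the order of increasing $r_i$.

## 4. The Dyson equation

In the block $k$ of [1], the sum over a direct overlap carries the weight $\delta_s^{(k-1)}$. At $n=0$ this is minus the positive measure

$$w_k=\mu|_{[0,k]}+x(k)\,\delta_k+2\mu|_{(k,T]},$$

where $\delta_k$ is the unit mass at $k$. The measure $w_k$ has the same support as $\mu$. On $L^2(w_k)$, Dyson's equation reads

$$\mathcal M_k\mathcal G_k=1,\qquad \mathcal M_k=\Lambda_k+\mathcal B_k,\qquad \mathcal G_k=\Lambda_k^{-1}-\tfrac14\mathcal F_k. \tag{14}$$

Here $\mathcal B_k$ and $\mathcal F_k$ are the integral operators with kernels $B_k$ and $F_k$, and $F_k$ is the propagator kernel. The operator $\Lambda_k$ multiplies by a Replicon eigenvalue.

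We first check that (14) has a solution in the setting of Theorem 1. By the branching rule, the Replicon component of the four-spin average is $E[(E_rm_u^2-m_r^2)(E_rm_v^2-m_r^2)]$, with $m_u^2$ read as $1$ for coinciding replicas. Its double RFT follows from (3), and gives

$$\Lambda_k(r)=\kappa+\frac1{\xi''(q(r))}-E[\chi_r\chi_{r\vee k}].$$

This function is bounded, because $1/\xi''=E\chi_r^2$ on the interval. It is at least $\kappa$, by (3) and (c). Since (4) is a Gram kernel, $\mathcal M_k$ is invertible for $\kappa>0$. Its inverse differs from $\Lambda_k^{-1}$ by a Hilbert–Schmidt operator, which defines $F_k$.

Next, inversion preserves the rank across a cut. For matrices this is a known consequence of the nullity theorem [15]. Here let $\Pi$ be multiplication by $\mathbf 1_{r\le a}$. Then

$$[\mathcal M_k,\Pi]=-\mathcal M_k\,[\mathcal G_k,\Pi]\,\mathcal M_k, \tag{15}$$

so the two commutators have the same rank. For a self-adjoint operator, the commutator with $\Pi$ has twice the rank of the off-diagonal block. Multiplication operators do not contribute to that block. Finally, $B_k$ is continuous and $w_k$ has full support in $[T_0,T]$, so the block of $\mathcal B_k$ has the same rank as its kernel. We have proved:

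**Theorem 2.** *Under the hypothesis of Theorem 1, for every $\kappa>0$ and every $k\in[T_0,T]$, the propagator kernel $F_k$ has infinite rank across every cut $a\in(T_0,T)$.*

The method of [2] itself is also excluded. Suppose that a linear differential operator

$$\mathcal L=\partial_s^d+\sum_{j<d}c_j(s)\,\partial_s^j$$

turned the integral term of (14) into a local one on some interval $(b,T)$, with $T_0<b<T$. The $c_j$ need only be continuous there, and they may depend on $k$. Then $\mathcal L\mathcal B_kf=0$ on $(b,T)$ for every smooth $f$ supported in $(T_0,b)$. These functions $\mathcal B_kf$ would lie in a space of dimension $d$. Letting $f\,w_k$ approach point masses, we would get rank at most $d$ across $b$, against Theorem 1.

## 5. A finite number of steps

We return to integer labels, and take $h=0$, $Q_0=0$ and $R\ge2$. The row $r=0$ of $K_k$ vanishes. The rank across the cut $j$ is therefore at most $\min(j,R-j)$.

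Call the parameters *full* if, for every $k$, all minors of $K_k$ with rows $r_i$ and columns $s_i$ satisfying

$$1\le r_1<\dots<r_d<s_1<\dots<s_d\le R \tag{16}$$

are non-zero. The upper bound is then attained for every $k$ and $j$.

### 5.1 Generic parameters

Let $\Omega$ be the open convex set defined by $0<p_1<\dots<p_R<1$ and $0<Q_1<\dots<Q_R$.

**Lemma 4.** *The full parameters form an open dense subset of $\Omega$, of full measure.*

*Proof.* We first show that the entries of $K_k$ are real-analytic on $\Omega$. Write $\Phi_r=\Phi(Q_r,\cdot)$, and let $\gamma_r$ be the centred Gaussian density of variance $Q_r-Q_{r-1}$. Parisi's recursion is

$$e^{p_r(\Phi_{r-1}(y)-|y|)}=\int e^{p_r(\Phi_r(y+u)-|y|)}\,\gamma_r(u)\,du.$$

Suppose that $\Phi_r-|y|$ is analytic in the parameters, with values in the bounded continuous functions of $y$. This holds for $r=R$. The exponent on the right is then $O(1+|u|)$, uniformly in $y$ and for nearby complex parameters. So the integral is analytic in the same sense. At real parameters it is bounded away from zero, so its logarithm is analytic too. This proves the property for all $r$.

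The transition operators of $X$,

$$f\mapsto\int f(y+u)\,e^{p_r(\Phi_r(y+u)-\Phi_{r-1}(y))}\,\gamma_r(u)\,du,$$

are therefore analytic. The four-spin averages are built from $\tanh$ by these operators and by products, so they are analytic as well.

It remains to show that no minor (16) vanishes identically. Let all of $p_1,\dots,p_R$ tend to zero. Then $\mu\to\delta_T$, and every $B_k$ tends to $B^0(r,s)=E[m_rm_s\chi_T]$, computed with $x=0$. By the Proposition, the columns of $B^0$ with $T/2<s<T$ span an infinite-dimensional space of functions on $(0,T/2)$.

The column $s=T$ is not zero. Indeed, $m(r,y)$ and $E[m_T\chi_T\mid X_r=y]$ are Gaussian convolutions of odd functions that are positive for $y>0$, so both have the sign of $y$.

We can thus choose $d$ independent columns, the last one being $T$ exactly when $s_d=R$. We then choose $d$ rows in $(0,T/2)$ giving a non-zero determinant. Assign these times to the $Q_{r_i}$ and $Q_{s_i}$, and place the other $Q_r$ in any way compatible with the order. The minor is non-zero for small $p_r$. ∎

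### 5.2 Exact solutions

We now realize full parameters at a true Parisi measure. Following [11], call an even polynomial covariance *admissible* if $\xi''(0)<1$. Let $z$ denote the positions and masses of an $R$-step measure with an atom at $0$. We use three results of [11].

* (A) For each $R$ there is an admissible $\xi$ whose Parisi measure has exactly $R$ steps and is nondegenerate (Proposition 5.1). Nondegenerate means that its first-variation function vanishes only at the atoms, with strictly negative second derivative at the positive ones.
* (B) At such a measure, the Hessian of the Parisi functional in $z$ is positive definite (Lemma 2.6).
* (C) Let an admissible covariance be close enough to such a $\xi$ in $C^3$. Then any of its critical points close enough to $z$ is its Parisi measure, and is nondegenerate (Lemma 2.7).

With $\Gamma(t)=E\,m_t^2$, the equations for a critical point [11, (2.8)] can be written

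$$q_r=\Gamma(Q_r),\qquad \xi'(q_r)=Q_r,\qquad \xi(q_r)=q_rQ_r-\int_0^{Q_r}\Gamma(t)\,dt\qquad(1\le r\le R). \tag{17}$$

The function $\Gamma$ depends only on $(p,Q)$, and it does so continuously.

Start from (A), and add $\epsilon(q^2+q^4+\dots+q^{4R})$ to $\xi$. By (B) and the implicit function theorem, the critical point persists for small $\epsilon>0$. By (C) it remains a nondegenerate Parisi measure. So we may assume that these $2R$ coefficients of $\xi$ are strictly positive.

By Lemma 4, choose full parameters $(p,Q)$ arbitrarily close to those of this solution, and put $q_r=\Gamma(Q_r)$. The last two equations of (17) prescribe $\xi$ and $\xi'$ at $R$ distinct positive points. Hermite interpolation in the variable $q^2$ satisfies them, by an arbitrarily small correction in the span of $q^2,\dots,q^{4R}$. The corrected covariance is admissible, and (C) applies again. This proves:

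**Theorem 3.** *For every $R\ge2$ there is a mixed even Ising model in zero field whose Parisi measure has exactly $R$ steps and full parameters. Each of its LA kernels has rank $\min(j,R-j)$ across each cut $j$.*

By the argument of section 4, its propagator kernels have the same ranks for $\kappa>0$.

## 6. Approximate rank

These lower bounds concern exact identities. The following upper bound shows what changes when an error is allowed. Overlaps are again labelled by times.

**Theorem 4.** *For all $\mu$, $h$, $k$, $a$ and $0<\varepsilon<1/2$, the kernel $B_k$ on $[0,a]\times[a,T]$ is uniformly within $\varepsilon$ of a kernel of rank at most $C\log^{3/2}(1/\varepsilon)$. The constant $C$ depends only on $T$.*

*Proof.* We first show that $m$ is analytic in a fixed strip. Put $N_j(\theta)=\sup_y|\phi_j(T-\theta,y)|/j!$. Then $N_1\le1$. By Cauchy's estimates, $N_j(0)\le L^{j-1}/j^2$ for an absolute constant $L$. Itô's formula and (7) give

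$$N_j(\theta)\le N_j(0)+\frac{j+1}2\int_0^\theta\sum_{i=1}^jN_iN_{j+1-i}.$$

Since $\sum_{i=1}^ji^{-2}(j+1-i)^{-2}\le7/(j+1)^2$, the functions $(Le^{5\theta})^{j-1}/j^2$ satisfy the reverse inequality for $j\ge2$. By induction and Gronwall's lemma, they bound the $N_j$. Hence $m(t,\cdot)$ extends holomorphically, with $|m|\le2$ and $|\chi|\le2$, to a strip whose width depends only on $T$.

Along the complexified flow of $X$, the imaginary part grows by a factor of at most $e^{2T}$. So the operator $P_{t,u}f(y)=E[f(X_u)\mid X_t=y]$ preserves bounded holomorphic functions, on a strip narrower by that factor.

For $r\le a\le s$, formulas (5) and (6) give

$$B_k(r,s)=E[Y_r\,U_s(X_a)],\qquad |Y_r|\le C.$$

Here $Y_r=V_r/J_{a,T}$ if $k\le a$, and $Y_r=m_r$ otherwise. The function $U_s$ is

$$\tfrac12\partial_yP_{a,s}\,m(s,\cdot)^2,\qquad \tfrac12P_{a,k}\,\partial_yP_{k,s}\,m(s,\cdot)^2,\qquad P_{a,s}\big[m(s,\cdot)\,P_{s,k}\chi(k,\cdot)\big]$$

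in the cases $k\le a$, $a<k\le s$ and $s<k$ respectively. All the $U_s$ are thus uniformly bounded on a common strip.

Outside an event of probability at most $2e^{-N}$, we have $|X_a-h|\le T+\sqrt{2TN}$. Cut this interval into $O(\sqrt N)$ pieces of small fixed length. On each piece, replace $U_s$ by its Taylor polynomial of degree $N$. Outside the interval, replace it by zero. The new kernel has rank $O(N^{3/2})$, and the error is $O(2^{-N})$. It remains to take $N$ of order $\log(1/\varepsilon)$. ∎

## 7. Conclusion

For the untruncated Ising mass matrix, the inversion scheme of [1] stands as follows.

* (i) The transforms remain explicit, and they give the kernel (4).
* (ii) The solution of Dyson's equation by finitely many functions of one overlap does not extend to the SK model at any point of its glassy phase at positive temperature. Raising the order of the differential equation does not help.
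* (iii) At finite $R$ in zero field, no bound on the rank better than the trivial one holds for all Ising models, even at their exact solutions.
* (iv) The off-diagonal blocks of the kernel have approximations of polylogarithmic rank, uniformly in $R$.

Our argument gives no rate for the growth of the SK rank with $R$ or with $1/\varepsilon$. It does not treat loop corrections to the truncated model. It also leaves room for exact representations of another kind, for instance through partial differential equations in the local field.
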